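# Silent Hyperplanes in Monotonic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A monotonic network is a minimum of maxima of hyperplanes with nonnegative weights. If the sign constraint is dropped but the function is still monotonic, any hyperplane with a negative weight is silent: it determines the output almost nowhere. We ask whether such hyperplanes can nevertheless be useful. They never save a group, but a single one can save exponentially many hyperplanes. We give an explicit network on $D$ inputs, of size at most $D^2$, in which one hyperplane violates the sign constraint. Its function is exactly monotonic, yet every monotonic network which approximates it has size $2^{\Omega(D^{1/3})}$. Against sign-constrained networks of arbitrary depth, with arbitrary nondecreasing activations, the saving is exponential in a power of $D$. It remains more than quasi-polynomial when only one hyperplane has negative weights.

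## 1 Introduction

The usual way to build monotonicity into a model is to constrain the signs of its weights. The monotonic network (Sill, 1997) applies this constraint to a minimum over groups of maxima of hyperplanes, and is a universal approximator of continuous monotonic functions.

For this architecture there is good reason to expect the constraint to be free. The output at each point is the value of one *active* hyperplane. If the function is monotonic, a hyperplane with a negative weight cannot be active on an open set. Units which are never active are called *silent* in (Igel, 2024), where they appear as an obstacle to training, since they receive no gradient. Several known results also suggest that they are superfluous:

- A continuous piecewise-linear function on a convex domain is a min-max combination of its own pieces (Ovchinnikov, 2002).
- Negations never shorten a conjunctive normal form of a monotone Boolean function (Quine, 1953).
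- Negative weights do not help an input-convex maxout network to implement a monotonic function (Hertrich and Loho, 2024).

We show that the expectation is wrong. One silent hyperplane with negative weights can do the work of exponentially many nonnegative ones.

Negative weights are known to help in richer models. Exponential gaps have been proven for threshold networks (Mikulincer and Reichman, 2022) and for exact computation by maxout networks (Hertrich and Stargalla, 2026). In both cases the unconstrained network is deep. For Boolean circuits of constant depth, a quasi-polynomial gap is proven in (Cavalar et al., 2025). None of these results supplies a small min-max network. Each sublevel set of such a network is a union of few convex sets, and this is a severe restriction: even $\sum_d \min(x_d,1/2)$ needs $2^D$ groups. To our knowledge, the cost of the sign constraint within this architecture has not been studied.

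Section 2 defines the networks and shows that negative weights never save groups. Section 3 proves the lower bound for monotonic networks, in either order of the minimum and maximum. Section 4 treats sign-constrained networks of arbitrary depth. Section 5 discusses the results and what remains open.

## 2 Architecture and Silent Hyperplanes

All functions are defined on $[0,1]^D$. We write $\mathbf x\le\mathbf x'$ if $x_d\le x'_d$ for all $d$, and call $f$ monotonic if this implies $f(\mathbf x)\le f(\mathbf x')$. A *min-max network* implements

$$f(\mathbf x)=\min_{1\le k\le K} g_k(\mathbf x),\qquad g_k(\mathbf x)=\max_{1\le j\le h_k}\big(\mathbf w^{(k,j)}\cdot\mathbf x-t^{(k,j)}\big).$$

Its *size* is $\sum_k h_k$. A hyperplane is *nonnegative* if all its weights are, and a *monotonic network* has only nonnegative hyperplanes. A *reversed* network exchanges the minimum and maximum. A function *approximates* $f$ if it differs from $f$ by less than $1/2$ everywhere. The targets in our lower bounds have range $[0,1]$.

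A hyperplane is active at $\mathbf x$ if it attains the maximum in a group which attains the minimum. We call it *silent* if it is active only on a set of measure zero. The set where a hyperplane is active is a finite union of polyhedra, so a hyperplane which is not silent coincides with $f$ on an open set. Hence, if $f$ is monotonic, every hyperplane with a negative weight is silent.

We first show that such hyperplanes cannot reduce the number of groups. The linear program in the proof is of the kind studied in (de Oliveira Oliveira and Pudlák, 2019).

**Theorem 2.1** Suppose a monotonic function $f$ is implemented by a min-max network with $K$ groups of at most $h$ hyperplanes. Then it is implemented by a monotonic network with $K$ groups of at most $\binom{h+D}{D+1}$ hyperplanes.

**Proof:** Define

$$\tilde g_k(\mathbf x)=\min\{g_k(\mathbf x'):\mathbf x\le\mathbf x'\le\mathbf 1\}.\tag{1}$$

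Since $f$ is monotonic, $\min_k\tilde g_k=f$. For a probability vector $\lambda$ on the hyperplanes of group $k$, let $\mathbf w(\lambda)$ and $t(\lambda)$ be the averaged weights and threshold. By the minimax theorem,

$$\tilde g_k(\mathbf x)=\max_\lambda\Big(\sum_d \max(w_d(\lambda),0)\,x_d+\sum_d\min(w_d(\lambda),0)-t(\lambda)\Big).$$

Each $\lambda$ contributes a nonnegative hyperplane. The equations $w_d(\lambda)=0$ cut the simplex into polytopes on which the expression is affine in $\lambda$, so only their vertices are needed. A vertex is determined by $h_k-1$ of the $h_k+D$ equations $\lambda_j=0$, $w_d(\lambda)=0$. ∎

All our examples have the same form. Let $P$ be the maximum of $0$ and some nonnegative hyperplanes, which we call *guards*. Let $G$ be a monotonic network, and let $N$ be a minimum of hyperplanes with arbitrary weights. Put

$$f=\min\{1,\ \max(P,G),\ \max(P,N)\}.\tag{2}$$

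This is a min-max network. Each hyperplane of $N$ forms a group, the hyperplanes of $P$ are added to these groups and to those of $G$, and one further group is the constant $1$.

**Lemma 2.2** Suppose that $N(\mathbf x')\ge1$ whenever $\mathbf x\le\mathbf x'$, $G(\mathbf x)>0$, $N(\mathbf x)>0$ and $P(\mathbf x')<1$. Then the function (2) is monotonic.

**Proof:** Let $\mathbf x\le\mathbf x'$. If $P(\mathbf x')\ge1$, then $f(\mathbf x')=1$. If $G(\mathbf x)\le0$ or $N(\mathbf x)\le0$, then $f(\mathbf x)=\min(1,P(\mathbf x))\le f(\mathbf x')$. In the remaining case $N(\mathbf x')\ge1$, so $f(\mathbf x')=\min\{1,\max(P(\mathbf x'),G(\mathbf x'))\}\ge f(\mathbf x)$. ∎

## 3 Size of Monotonic Networks

In this section, we show that the growth of the groups in Theorem 2.1 is unavoidable.

**Theorem 3.1** Let $k,r\ge1$ be integers and $D=96k^2r$. There is an explicit min-max network of size at most $D^2$, with exactly one hyperplane that is not nonnegative, which implements a monotonic function $f$. Every monotonic network or reversed monotonic network which approximates $f$ has at least $2^k$ groups or at least $2^r$ hyperplanes.

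Taking $k=r$ gives size at least $2^{(D/96)^{1/3}}$. Taking $k=\lceil\log^2 r\rceil$ shows that a network with polynomially many groups needs $2^{\Omega(D/\log^4D)}$ hyperplanes. Theorem 2.1 gives $2^{O(D\log D)}$, and is therefore optimal up to logarithmic factors in the exponent.

**Proof:** Arrange the inputs $x_{ia}$ in $n=4kr$ rows and $q=24k$ columns, with row sums $s_i$. Let $M=2D$, $\delta=1/M$ and $\sigma_m=n+m(q/2-1)$. We use (2) with the following choices.

- The guards are $M(x_{ia}+x_{ib}-1)$ for all $i$ and $a<b$.
- $G$ has one group for each row $i$. It consists of $M(s_i-q/2)+1$ and the $q$ hyperplanes $M(x_{ia}-1)+1$.
- $N=\sigma_{n/2}+2-\sum_i s_i$.

The size is $2+n(q+1)+(n+1)\big(1+n\binom q2\big)\le D^2$.

Let $\mathbf x,\mathbf x'$ be as in Lemma 2.2. Any two entries in a row of $\mathbf x'$ sum to less than $1+\delta$. Call row $i$ *flat* if $s_i(\mathbf x)>q/2-\delta$. Pairing its entries gives $s_i(\mathbf x')<q(1+\delta)/2$. If row $i$ is not flat, then $G(\mathbf x)>0$ forces some $x_{ia}>1-\delta$. The other entries of that row of $\mathbf x'$ are then below $2\delta$, so

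$$1-\delta<s_i(\mathbf x)\le s_i(\mathbf x')<1+2q\delta .$$

Thus, if there are $m$ flat rows, $\sum_i s_i$ is within $2nq\delta=1$ of $\sigma_m$ at both points. Since $N(\mathbf x)>0$ and $q\ge24$, we have $m\le n/2$. Hence $N(\mathbf x')\ge1$, and $f$ is monotonic.

Now suppose that a monotonic network, possibly reversed, approximates $f$ with fewer than $2^k$ groups and fewer than $2^r$ hyperplanes. Choose a column $a_i$ for each row, independently and uniformly. Call row $i$ *exceptional* for a hyperplane with weights $w_{ia}$ if $w_{ia_i}>\frac12\sum_b w_{ib}$. The weights are nonnegative, so this has probability at most $1/q$. A given hyperplane therefore has $r$ or more exceptional rows with probability at most

$$\binom nr q^{-r}\le(e/6)^r<2^{-r}.$$

Fix the $a_i$ so that every hyperplane has fewer than $r$ exceptional rows.

For a set $S$ of rows, define $\mathbf x^S$ as follows. Each row in $S$ has all entries $1/2$. Each other row $i$ has a $1$ in column $a_i$ and zeros elsewhere. At these points $P=0$ and $G=1$, so $f(\mathbf x^S)=1$ if $|S|\le n/2$ and $f(\mathbf x^S)=0$ otherwise. Adding a non-exceptional row to $S$ cannot decrease the value of a hyperplane.

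We finish with the limit argument of (Håstad, Jukna and Pudlák, 1995). Given more than $r^k$ sets of size $k$, let $R_0$ be maximal among the sets contained in more than $r^{k-|R_0|}$ of them. Then $|R_0|<k$, and each element outside $R_0$ lies in at most $r^{k-|R_0|-1}$ of the members containing $R_0$. Therefore, for any $r$ or fewer elements, some member $R\supset R_0$ has none of them in $R\setminus R_0$.

Suppose the network is not reversed. Fix a set $S_0$ of $n/2+1-k$ rows. There are at least $\binom{2kr}{k}\ge(2r)^k$ sets $R$ of $k$ other rows, and at each $\mathbf x^{S_0\cup R}$ some group is below $1/2$. One group is therefore below $1/2$ for more than $r^k$ sets $R$. Take $R_0$ for this family. For each hyperplane in the group, some $R\setminus R_0$ avoids its exceptional rows, so that hyperplane is below $1/2$ at $\mathbf x^{S_0\cup R_0}$. The network is then below $1/2$ at a point where $f=1$, a contradiction.

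If the network is reversed, take $|S_0|=n/2-k$ and use the complements of the sets $S_0\cup R$, where $f=1$. The same argument finds a group above $1/2$ at the complement of $S_0\cup R_0$, where $f=0$. ∎

## 4 Networks of Arbitrary Depth

One might hope to avoid this cost by adding layers. To cover all depths and activations at once, we use *monotone real circuits* (Pudlák, 1997). Each gate of such a circuit applies an arbitrary nondecreasing real function to two inputs or earlier gates. A feedforward network with nonnegative weights, nondecreasing activations, and minimum and maximum units is such a circuit, with $O(1)$ gates per connection. So is any min-max expression in the non-silent hyperplanes of a monotonic function.

**Theorem 4.1** There is a constant $\alpha>0$ such that each of the following holds for infinitely many $D$. In each, $f$ is a monotonic function implemented by a min-max network of size at most $D^3$, with weights and thresholds of magnitude at most $D$.

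(a) There is such an $f$ for which every approximating monotone real circuit has at least $2^{D^\alpha}$ gates.

(b) There is such an $f$, with exactly one hyperplane that is not nonnegative, for which every approximating monotone real circuit has at least $2^{2^{\alpha\sqrt{\log D}}}$ gates.

The idea is as follows. The inputs are divided into blocks which can be switched on, and $N$ requires that few blocks be on. Those which are on prescribe a pseudorandom graph in every other block. This graph has a large matching, so its block cannot be switched on without triggering a guard. Thus $N$ never causes $f$ to decrease. A small monotone circuit, however, cannot detect the matchings.

Let $L$ be a sufficiently large multiple of $15$, and put $q=L^{24}$ and $n=q^6$. There are $n$ *blocks*, each a complete graph on its own $n$ vertices. A *cell* is an edge or a single vertex, regarded as a set of vertices. Divide the blocks into $\ell=n/q$ classes of size $q$. Two distinct blocks in one class are *rivals*. A *selection* $J$ consists of one block from each class.

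Each edge $e$ will carry a set $\Gamma_e$ of blocks. Let $E(J)$ be the set of edges $e$ which lie in blocks outside $J$ and have $\Gamma_e\subseteq J$.

**Lemma 4.2** The sets $\Gamma_e$ can be chosen so that:

(i) for every selection $J$, each block outside $J$ can be partitioned into at most $2n/3$ cells, each a single vertex or an edge of $E(J)$;

(ii) every set $I$ of at most $2L$ edges satisfies $|\bigcup_{e\in I}\Gamma_e|\ge|I|$.

**Proof:** Form each $\Gamma_e$ from five independent uniform draws. Given $J$ and $n/3$ vertices of a block outside $J$, the probability that they span no edge of $E(J)$ is at most $\exp\big(-q^{-5}\binom{n/3}{2}\big)\le e^{-qn/20}$. There are at most $n4^n$ such choices. So with probability $1-o(1)$, a maximal matching always leaves fewer than $n/3$ vertices uncovered, which gives (i).

If (ii) fails, then for some $k\le2L$ there are $k$ edges whose draws all lie in a set of $k$ blocks. This has probability at most $\sum_{k=1}^{2L}n^{3k}n^k(k/n)^{5k}=o(1)$. ∎

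We now define the networks. Put $p=1$ in case (a) and $p=\lceil\log_{6/5}(9n)\rceil$ in case (b). There is an input $u_e$ for each edge, and an input $v_{\mathbf a}$ for each $p$-tuple $\mathbf a$ of vertices from one block. Thus $D=n\binom n2+n^{p+1}$. Let $M=100np2^p$ and $\delta=1/M$, and define

$$s_j=(4n/5)^{-p}\sum_{\mathbf a\text{ in block }j}v_{\mathbf a},\qquad H_j=M(s_j-1)+1 .$$

We use (2) with the following choices.

- The guards are the hyperplanes $M(s_j-1)$ and, for all cells $c_1,\dots,c_p$ of one block,
$$M\Big(\sum_{\mathbf a\in c_1\times\dots\times c_p}v_{\mathbf a}-1-2^p\sum_{i:\ c_i\text{ is an edge}}(1-u_{c_i})\Big).$$
- $G$ has a group for each class, consisting of the $H_j$ of that class. It also has a group for each edge $e$. This consists of $M(u_e-1)+1$ and all $H_j$ such that $j$ is the block of $e$ or a rival of a member of $\Gamma_e$.
- In case (a), $N$ is the minimum of $39-20(s_i+s_j)$ over pairs of rivals. In case (b), $N=4\ell+2-4\sum_j s_j$.

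There are at most $n^3$ groups of at most $n^{2p+2}$ hyperplanes, so the size is at most $D^3$. The parameters have magnitude at most $M(1+p2^p)\le D$.

In both cases $N$ has the following two properties, for every selection $J$.

(N1) If $s_j>1-\delta$ for all $j\in J$ and for one further block, then $N<0$.

(N2) If $s_j\le1+\delta$ for $j\in J$ and $s_j\le1.02\,(5/6)^p$ for $j\notin J$, then $N\ge1$.

Indeed, in (N1) we have $N<-1+40\delta$ in case (a) and $N<-2+4(\ell+1)\delta$ in case (b). In (N2), rivals satisfy $s_i+s_j\le1.86$ in case (a), and $\sum_j s_j\le\ell+0.01+1.02/9$ in case (b).

**Lemma 4.3** The function $f$ is monotonic.

**Proof:** Let $\mathbf x,\mathbf x'$ be as in Lemma 2.2. The class groups give a selection $J$ with $s_j(\mathbf x)>1-\delta$ for $j\in J$. By (N1), $H_j(\mathbf x)\le0$ for $j\notin J$. If $e\in E(J)$, then every $H_j$ in the group of $e$ has $j\notin J$. Hence $u'_e\ge u_e>1-\delta$.

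For $j\notin J$, take the partition in Lemma 4.2(i). The products of its cells partition the $p$-tuples of block $j$ into at most $(2n/3)^p$ sets. Since $P(\mathbf x')<1$, the $v'_{\mathbf a}$ in each set sum to at most $1+\delta+p2^p\delta\le1.02$. Hence $s_j(\mathbf x')\le1.02(5/6)^p$. The guards also give $s_j(\mathbf x')\le1+\delta$ for all $j$. By (N2), $N(\mathbf x')\ge1$. ∎

Next we construct two random inputs. Color each vertex black with probability $1/10$ and white otherwise, independently. Let $\beta_j$ be the coloring of block $j$. Let $W_j$ consist of the first $4n/5$ white vertices of that block, or all of them if there are fewer. Independently, choose a uniform selection $J$. Define $\mathbf x^-,\mathbf x^+\in\{0,1\}^D$ as follows.

- In $\mathbf x^-$, $u_e=1$ exactly when $e$ has a black endpoint. In block $j$, $v_{\mathbf a}=1$ exactly when $\mathbf a\in W_j^p$.
- In $\mathbf x^+$, $u_e=1$ exactly when $e\in E(J)$. The $v_{\mathbf a}$ agree with $\mathbf x^-$ in the blocks of $J$ and vanish elsewhere.

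By Hoeffding's inequality, with probability at least $1-ne^{-n/50}$ every $W_j$ has size $4n/5$. In that event,

$$f(\mathbf x^-)=0,\qquad f(\mathbf x^+)=1.\tag{3}$$

To see this, consider a guard for $c_1,\dots,c_p$ at $\mathbf x^-$. If every edge among the $c_i$ has a black endpoint, the sum of the $v_{\mathbf a}$ is at most $1$. Otherwise the last term cancels that sum, which is at most $2^p$. Also every $s_j$ equals $1$. So $P=0$, and $N<0$ by (N1).

At $\mathbf x^+$, we have $N\ge1$ by (N2), and $H_j=1$ for $j\in J$. Every class group contains such an $H_j$. So does the group of every edge $e\notin E(J)$, since either the block of $e$ is in $J$ or a member of $\Gamma_e$ has a rival in $J$. The remaining edges have $u_e=1$. So $G\ge1$, which proves (3).

It remains to show that small circuits cannot separate these inputs. We use the approximation method (Razborov, 1985), extended to real gates in (Pudlák, 1997), with robust sunflowers (Rossman, 2014). The particular difficulty here is that $\mathbf x^+$ contains exact copies of parts of $\mathbf x^-$. We handle it by treating the entire coloring of a block as one symbol, and by weighing terms rather than counting them.

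An *atom* is an edge or a *state* $(j,\gamma)$, where $\gamma$ is a coloring of block $j$. Define

$$\mathcal A^+=E(J)\cup\{(j,\beta_j):j\in J\},$$
$$\mathcal A^-=\{\text{edges with a black endpoint}\}\cup\{(j,\beta_j):1\le j\le n\}.$$

A *term* is a set of atoms with at most one state for each block, and no edge in a block for which it has a state. Every subset of $\mathcal A^+$ is a term. The *mass* $\pi(T)$ of a term is the product of $\Pr[\beta_j=\gamma]$ over its states $(j,\gamma)$. For $|T|\le2L$,

$$\Pr[T\subseteq\mathcal A^+]\le L^{-12|T|}\pi(T),\qquad 10^{-|T|}\pi(T)\le\Pr[T\subseteq\mathcal A^-]\le\pi(T).\tag{4}$$

For the first bound, $J$ must contain the blocks of the states of $T$ and the sets $\Gamma_e$ of its edges. By Lemma 4.2(ii) these are at least $|T|/2$ blocks, so this has probability at most $q^{-|T|/2}$. The other bounds hold because the states and edges of $T$ lie in different blocks.

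The terms of size at most $2L$ have total mass at most $n^{6L}$. Indeed, the masses sum to $1$ once the edges and the blocks of the states are fixed.

Put $\epsilon=2^{-L^2}$. The random numbering of vertices in the next proof is adapted from the matching sunflowers of (Cavalar et al., 2025).

**Lemma 4.4** Let $1\le k\le2L$, and let $\mathcal F$ be a family of terms of size $k$ with total mass at least $L^{11k}$. Then some proper subset $T_0$ of a member of $\mathcal F$ satisfies

$$\Pr\big[T_0\subseteq\mathcal A^-\text{, but no }T\in\mathcal F\text{ has }T_0\subseteq T\subseteq\mathcal A^-\big]\le\epsilon\,\pi(T_0).$$

**Proof:** For each member of $\mathcal F$, list the distinct endpoints of its edges in some order. Independently and uniformly, declare each block *whole* or *split*, and give each vertex a number in $\{1,\dots,2k\}$. Keep a member if its states are in whole blocks, its edges are in split blocks, and its $i$-th endpoint has number $i$ for every $i$. This has probability at least $2^{-k}(2k)^{-2k}$.

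The edges of a kept member form one of at most $(2k^2)^k$ graphs on the numbers. Fix an outcome and a graph such that the kept members with that graph have mass at least $(L^{11}/(16k^4))^k$. Discard all other members.

Regard the colorings of whole blocks and the colors of vertices in split blocks as independent variables. A *pattern* $Q$ is an assignment to some of these variables, and $\Pr(Q)$ is the probability that it is satisfied. For a member $T$, let $Q_T$ prescribe the states of $T$ and make all endpoints of its edges black.

The fixed graph recovers $T$ from $Q_T$, so these patterns are distinct. They have a common size $m\le2k$, and $\Pr(Q_T)\ge100^{-k}\pi(T)$. Put $r=L^2$ and $B=4kr$. Since $1600k^4B^2=O(L^{10})$, we have $\sum_T\Pr(Q_T)>B^{2k}\ge B^m$.

Define

$$Z(Q)=\sum_{T:\ Q_T\supseteq Q}\Pr(Q_T\setminus Q),$$

and choose a maximal $Q_0$ with $Z(Q_0)>B^{m-|Q_0|}$. Patterns of size $m$ have $Z\le1$, so $m'=m-|Q_0|>0$. The *petals* are the patterns $Q_T\setminus Q_0$ with $Q_T\supseteq Q_0$. By maximality, $Z(Q_0\cup Q)\le B^{-|Q|}Z(Q_0)$ for every part $Q$ of a petal.

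Throw the variables independently and uniformly into $r$ bins. Let $X_b$ count the satisfied petals whose variables all fall in bin $b$. Then $\mathbb E X_b=r^{-m'}Z(Q_0)$. Condition on a given petal being counted, and classify the petals compatible with it by their common part $Q$. The conditional expectation of $X_b$ is at most

$$\sum_Q r^{|Q|-m'}Z(Q_0\cup Q)\le(1+r/B)^{m'}\,\mathbb E X_b\le2\,\mathbb E X_b .$$

Hence $\mathbb E X_b^2\le2(\mathbb E X_b)^2$, and $\Pr[X_b=0]\le1/2$ by the Cauchy–Schwarz inequality.

We now use a standard fact about negative association (Dubhashi and Ranjan, 1998). Given independent discrete random variables, form the indicators that each takes each of its values. Then decreasing events which depend on disjoint sets of these indicators have joint probability at most the product of their probabilities. Apply this to the pairs (value, bin) and the events $X_b=0$. The probability that no petal is satisfied is at most $2^{-r}=\epsilon$.

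For any $T$ with $Q_T\supseteq Q_0$, let $T_0$ consist of the states in $Q_0$ and the edges of $T$ with both endpoints in $Q_0$. Since the graph is fixed, $T_0$ does not depend on $T$. It is a proper subset of $T$ because $m'>0$.

If $T_0\subseteq\mathcal A^-$ and the petal of $T$ is satisfied, then $T\subseteq\mathcal A^-$, since each remaining edge has a black endpoint in the petal. The event $T_0\subseteq\mathcal A^-$ depends only on the variables of $Q_0$, and the petals depend only on other variables. The lemma now follows from (4). ∎

**Proof of Theorem 4.1:** Let $C$ be a monotone real circuit with at most $2^L$ gates. We may assume that its output is a gate. We show that $C(\mathbf x^+)\le C(\mathbf x^-)$ with probability $1-o(1)$.

A *table* $\tau$ assigns a real number to every term up to some size. For a set of atoms $\mathcal A$, let $\tau[\mathcal A]$ be the largest $\tau(T)$ with $T\subseteq\mathcal A$. We give each input and each gate $g$ a table $\tau_g$ on terms of size at most $L$ such that, outside some error events,

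$$g(\mathbf x^+)\le\tau_g[\mathcal A^+],\qquad \tau_g[\mathcal A^-]\le g(\mathbf x^-).\tag{5}$$

For the input $u_e$, take the indicator that the term contains $e$. For an input $v_{\mathbf a}$ in block $j$, take the indicator that the term contains a state of block $j$ under which $\mathbf a\in W_j^p$. Then (5) holds with equality.

For a gate $g=\phi(g_1,g_2)$, begin with $\tau(T)=\phi(\tau_{g_1}[T],\tau_{g_2}[T])$ for $|T|\le2L$. If $g_1$ and $g_2$ satisfy (5), so does this table. The first inequality holds because the union of two subsets of $\mathcal A^+$ is a term. The second holds by monotonicity of $\phi$.

Now visit each term once, from larger to smaller. At $T$, replace $\tau(T)$ by the largest $t$ for which the current table satisfies

$$\Pr\big[T\subseteq\mathcal A^-\text{ and }\tau[\mathcal A^-]<t\big]\le\epsilon\,\pi(T).$$

A largest $t$ exists by (4), since $\epsilon<10^{-2L}$ and the table has finitely many values. It is at least the old value of $\tau(T)$. Thus the step never lowers $\tau[\mathcal A^+]$, and it changes $\tau[\mathcal A^-]$ with probability at most $\epsilon\pi(T)$. The whole pass has error probability at most $\epsilon n^{6L}$.

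After the pass, call a term *essential* if its value exceeds that of each of its proper subsets. The maximum defining $\tau[\mathcal A]$ is always attained at an essential term.

We claim that the essential terms of size $k\ge1$ have mass less than $L^{11k}$. Otherwise, apply Lemma 4.4 to them to obtain $T_0$. Let $T$ have the least value among those which contain $T_0$. Their values were final when $T_0$ was visited, so the lemma gives $\tau(T_0)\ge\tau(T)$. This contradicts the essentiality of $T$.

By (4), $\mathcal A^+$ therefore contains an essential term of size $k$ with probability at most $L^{-k}$. Let $\tau_g$ be the restriction of $\tau$ to terms of size at most $L$. Restriction never raises $\tau[\mathcal A^-]$, and it lowers $\tau[\mathcal A^+]$ with probability at most $2L^{-L}$.

Consequently, (5) holds at all gates except with probability

$$2^L\big(\epsilon n^{6L}+2L^{-L}\big)=o(1).$$

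With probability at least $1-2/L$, the set $\mathcal A^+$ contains no nonempty essential term of the output gate. When both events hold, the table $\tau$ of that gate satisfies

$$C(\mathbf x^+)\le\tau[\mathcal A^+]=\tau(\emptyset)\le\tau[\mathcal A^-]\le C(\mathbf x^-).$$

By (3), $C$ does not approximate $f$. In case (a), $D\le n^3=L^{432}$. In case (b), $\log D=O(\log^2L)$. These give the stated bounds. ∎

## 5 Conclusion

When a min-max network implements a monotonic function, its hyperplanes with negative weights are silent and save no groups. We have shown that one of them can nevertheless save exponentially many hyperplanes, and that no choice of depth or nondecreasing activation restores polynomial size.

This cost comes from the sign constraint, not from guaranteeing monotonicity. The model $\min_k\tilde g_k$, with $\tilde g_k$ as in (1), is monotonic for every choice of weights. It can be evaluated with one linear program per group. It also reproduces every min-max network whose function is monotonic, using the same parameters. We have not tested whether it trains well.

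Our bounds are worst-case and asymptotic. The networks of Section 4 come from a random construction, and we have not optimized the exponent $1/432$. It remains open whether a single hyperplane can force $2^{D^{\Omega(1)}}$ gates at arbitrary depth. Our proof loses this in passing to $p$-tuples, which makes $D$ quasi-polynomial in $L$.

## References

[1] J. Sill (1997). Monotonic Networks. *Advances in Neural Information Processing Systems 10*.

[2] C. Igel (2024). Smooth Min-Max Monotonic Networks. *ICML*. arXiv:2306.01147.

[3] S. Ovchinnikov (2002). Max-Min Representation of Piecewise Linear Functions. *Beiträge zur Algebra und Geometrie 43*, 297–302.

[4] W. V. Quine (1953). Two Theorems about Truth Functions. *Boletín de la Sociedad Matemática Mexicana 10*, 64–70.

[5] C. Hertrich and G. Loho (2024). Neural Networks and (Virtual) Extended Formulations. arXiv:2411.03006.

[6] D. Mikulincer and D. Reichman (2022). Size and Depth of Monotone Neural Networks: Interpolation and Approximation. arXiv:2207.05275.

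[7] C. Hertrich and M. Stargalla (2026). Tropical Circuits with Scalar Multiplication Gates. arXiv:2607.11540.

[8] B. Cavalar, M. Göös, A. Riazanov, A. Sofronova and D. Sokolov (2025). Monotone Circuit Complexity of Matching. arXiv:2507.16105.

[9] M. de Oliveira Oliveira and P. Pudlák (2019). Representations of Monotone Boolean Functions by Linear Programs. *ACM Transactions on Computation Theory 11*.

[10] J. Håstad, S. Jukna and P. Pudlák (1995). Top-Down Lower Bounds for Depth-Three Circuits. *Computational Complexity 5*, 99–112.

[11] P. Pudlák (1997). Lower Bounds for Resolution and Cutting Plane Proofs and Monotone Computations. *Journal of Symbolic Logic 62*, 981–998.

[12] A. Razborov (1985). Lower Bounds on the Monotone Complexity of Some Boolean Functions. *Doklady Akademii Nauk SSSR 281*, 798–801.

[13] B. Rossman (2014). The Monotone Complexity of k-Clique on Random Graphs. *SIAM Journal on Computing 43*, 256–279.

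[14] D. Dubhashi and D. Ranjan (1998). Balls and Bins: A Study in Negative Dependence. *Random Structures and Algorithms 13*, 99–124.
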